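# On Centroidal Voronoi Tessellation in a Riemannian Metric — Sharp and Uniform Energy Smoothness

Claude

*Autonomous unpublished manuscript*

The energy of a centroidal Voronoi tessellation (CVT) is known to be $C^2$ in convex Euclidean domains. We determine its smoothness for geodesic distance in convex domains of any complete $C^\infty$ Riemannian manifold, closed manifolds included. For distinct interior seeds and a continuous density the energy is $C^2$, with no assumption on the cut locus. Its Hessian has the modulus of continuity of the density, up to a constant factor and a linear term. A Lipschitz density therefore gives a $C^{2,1}$ energy, while $C^3$ can fail even for a constant density in the plane. If the seeds are moved by a fixed smooth deformation and stay in a compact part of the interior, the estimates are independent of the number and separation of the seeds, and they hold for arbitrary compact sets of generators. Non-convex domains are treated under a transversality condition.

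Key Words: centroidal Voronoi tessellation, geodesic distance, cut locus, Lipschitz Hessian, Newton method

## 1. INTRODUCTION

A *centroidal Voronoi tessellation (CVT)* divides a domain among finitely many seeds by nearest distance, in such a way that every seed is the center of mass of its share. CVTs are the critical points of an energy, the weighted integral of the squared distance to the nearest seed [Du et al. 1999]. On a curved space the natural distance is the geodesic one [Peyré and Cohen 2004]. The smoothness of the energy decides which optimization methods can be justified.

Liu et al. [2008] proved that the energy is $C^2$ at distinct seeds in a convex planar domain with a $C^2$ density, and stated the analogue in 3D. They conjectured that a continuous density suffices, and they asked about smoothness for an arbitrary metric.

Other work, reviewed in Section 2.2, treats continuous densities in Euclidean space. It differentiates integrals over finitely many cells with regular faces. For geodesic distance there is no such decomposition in general, because the distance from even one seed is singular on its cut locus. Face-by-face estimates also deteriorate as seeds become numerous or close together.

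This paper proves the following, for a complete $C^\infty$ metric in any dimension:

— In a convex domain with a continuous density, the energy is $C^2$ at all configurations of distinct interior seeds. It is $C^{2,\alpha}$ if the density is $C^{0,\alpha}$, $0<\alpha\le1$. Examples show that these conclusions are sharp.

— Along a fixed smooth deformation that keeps the seeds in a compact part of the interior, the constants do not depend on the set of seeds, which may even be infinite. To our knowledge this is new already for a constant density in the Euclidean plane.

— The first result extends to non-convex domains, at configurations transversal to the boundary.

Section 2 gives the formulation and discusses earlier work. Section 3 contains the theorems and examples, Section 4 a consequence for Newton's method, and Section 5 the limits of the results. The proofs are in Appendices A and B.

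## 2. BACKGROUND AND PREVIOUS WORK

### 2.1 CVT formulation

Let $M$ be a connected, complete $C^\infty$ Riemannian manifold without boundary, of dimension $N\ge1$ and with distance $d$. We identify vectors and covectors through the metric. An *arrival vector* from $p$ at $x$ is a vector $v\in T_xM$ with $\exp_x(-v)=p$ and $|v|=d(p,x)$.

We use the following standard facts [Sakai 1996, Chapter III]. The distance to the cut point depends continuously on the initial point and direction. A geodesic that stops before its cut point is the only minimizing geodesic between its ends. For such a geodesic the exponential map is nonsingular, and $d^2$ is smooth near the pair of ends.

DEFINITION 1. *A compact set $\Omega\subset M$ with nonempty interior is a* domain *if each boundary point has a smooth chart in which $\Omega=\{x_N\le\beta(x')\}$, with $\beta$ a difference of two concave functions. A compact set with nonempty interior is* convex *if any two of its points are joined by a minimizing geodesic of $M$ that lies in it.*

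Regions with $C^2$ boundary and plane polygons are domains. So is every convex set, by Lemma 4 below. If $M$ is compact, then $\Omega=M$ is convex and has empty boundary.

We fix one such chart at each $x\in\partial\Omega$. The *normals* at $x$ are the covectors $(-b,1)$ with $b$ in the Clarke generalized gradient of $\beta$ at $x'$. This is the intersection, over all neighborhoods of $x'$, of the closed convex hulls of the values of $\nabla\beta$.

Let $\rho$ be a continuous function on $\Omega$. It need not be positive. The energy of a nonempty compact set $S\subset M$ of generators is

$$F(S)=\int_\Omega\rho(x)\,d(x,S)^2\,\mathrm{dvol}(x).\tag{1}$$

For $\mathbf X=(\mathbf x_i)_{i=1}^n\in M^n$, the *CVT energy* is $F(\mathbf X)=F(\{\mathbf x_1,\dots,\mathbf x_n\})$.

Throughout, $\omega$ is a concave nondecreasing function with $\omega(0)=\omega(0+)=0$ and $|\rho(x)-\rho(y)|\le\omega(d(x,y))$. Every continuous $\rho$ has such a modulus.

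### 2.2 Previous work on smoothness

Formulas for the Euclidean Hessian go back to Pollard [1982] and Iri et al. [1984]. Liu and Pagès [2020] give a criterion for twice differentiability for continuous densities on $\mathbb R^N$. Zhang et al. [2012] study the periodic case and show that smoothness can be lost at degenerate configurations.

The closest extension of the theorem of Liu et al. [2008] is due to de Gournay et al. [2019]. They prove $C^2$ smoothness in convex domains of $\mathbb R^N$ for densities in $C^0\cap W^{1,1}$. They also admit weights, and costs of class $W^{2,\infty}$ under transversality hypotheses. Gu et al. [2026] treat the variant with prescribed cell masses. Kitagawa et al. [2019] prove $C^{2,\alpha}$ regularity with respect to the weights of fixed seeds, for suitable smooth costs and with constants that depend on a lower bound for the cell masses.

In view of these results we claim no novelty for the bare Euclidean $C^2$ statement. They do not apply across a cut locus, where the squared distance is not $W^{2,\infty}$.

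For $n=1$ the energy is the Fréchet function of statistics. Bhattacharya and Lin [2017] proved that it is $C^2$ on spheres for $C^2$ densities, and they conjectured the same for compact orientable manifolds [2018, Remark 4.8]. Hotz et al. [2024] computed the contribution of the cut locus to its Hessian at the mean, under further hypotheses. Theorem 1 includes the case $n=1$.

### 2.3 Point of view of this paper

We never describe the cut locus. After adding one dimension, we write the distance to the moving generators as a minimum of smooth functions that all solve the same two first-order equations. We then bound the third derivative for *finite* minima, independently of the number of functions.

That derivative has contributions from cells, facets and ridges. The main point is a cancellation among the three facets at a ridge (Lemma 2). It occurs because the three gradients lie on a sphere. What remains is controlled by convexity (Lemma 1).

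Several tools are borrowed. Lemma 1 is a case of the known bounds for singular sets and Hessian measures of convex functions [Alberti et al. 1992; Colesanti and Hug 2000], proved with the parametrization of Minty [1962]. Lemma 3 combines the broken geodesics of Calabi [1958] with a sup-convolution in the style of Lasry and Lions [1986]. Adding a dimension is a familiar device for power diagrams; see Lévy [2015].

## 3. ENERGY SMOOTHNESS

We say that a function $f$ on a ball of $\mathbb R^m$ satisfies the *Hessian estimate with constant $C$* if $f$ is $C^2$ and, for all $s,s'$ in the ball,

$$\|D^2f(s)\|\le C\|\rho\|_\infty,\qquad \|D^2f(s)-D^2f(s')\|\le C\big(\omega(|s-s'|)+\|\rho\|_\infty|s-s'|\big).\tag{2}$$

THEOREM 1. *Let $\Omega$ be convex and let $\mathbf X_0$ consist of distinct seeds in $\Omega$. If a seed lies on $\partial\Omega$, assume that it has no cut point on $\partial\Omega$. Then there are a coordinate ball around $\mathbf X_0$ in $M^n$ and a constant $C$ such that, for every continuous $\rho$, the CVT energy satisfies the Hessian estimate there with constant $C$.*

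*In particular $F$ is $C^2$ near $\mathbf X_0$, and it is $C^{2,\alpha}$ if $\rho\in C^{0,\alpha}$, $0<\alpha\le1$.*

The assumption on boundary seeds is void in Euclidean space and on closed manifolds. Thus Theorem 1 contains Theorems 1 and 2 of Liu et al. [2008] and their conjecture on continuous densities.

Distinctness is needed. For two seeds $\pm s e_1$ in $\mathbb R^N$, the energy contains the term $-2|s|\int_\Omega|x_1|\rho$. The next theorem shows that crowding does no harm when the seeds move coherently.

THEOREM 2. *Let $\Omega$ be convex, $K\subset M$ compact, and $\Lambda_0\subset\mathbb R^m$ a closed ball. Let $\phi_s$ be a smooth family of diffeomorphisms of $M$, defined for $s$ near $\Lambda_0$, with $\phi_s(K)\subset\operatorname{int}\Omega$. There is a constant $C=C(M,\Omega,K,\Lambda_0,\phi)$ such that, for every nonempty compact $S\subset K$ and every continuous $\rho$, the function*

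$$f(s)=F(\phi_s(S))$$

*satisfies the Hessian estimate on $\Lambda_0$ with constant $C$.*

One constant therefore serves for all finite sets of seeds in $K$, and also for curves, graphs and fractal sets of generators.

Liu et al. [2008] observed that $C^2$ smoothness can fail in a non-convex domain when a Voronoi face runs along the boundary. The following condition excludes such tangencies.

DEFINITION 2. *A configuration of distinct seeds is* transversal *to $\partial\Omega$ if the following hold for each $x\in\partial\Omega$, each normal $\eta$ at $x$, and all arrival vectors $v,v'$ at $x$ from seeds nearest to $x$:*

*(i) if $v\ne v'$, then $v-v'$ is not a multiple of $\eta$;*

*(ii) if $x$ is a cut point of the seed $\exp_x(-v)$, then $\langle\eta,v\rangle\ne0$.*

In $\mathbb R^N$, condition (ii) is void. Condition (i) says that the bisector of two seeds is not tangent to $\partial\Omega$ at a common point of their cells.

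THEOREM 3. *The conclusion of Theorem 1 holds for every domain $\Omega$ and every configuration $\mathbf X_0\in M^n$ transversal to $\partial\Omega$.*

The three theorems are proved in Appendix B.

REMARK 1. The proofs also cover the cost $W(d(x,S)^2)$ in place of $d(x,S)^2$, for any smooth $W:\mathbb R\to\mathbb R$. The constants then depend on $W$.

Two examples show that the conclusions are sharp.

EXAMPLE 1. *The Hessian need not be more regular than the density.* Let $\Omega=[-2,2]\times[-\frac12,\frac12]^{N-1}$, let $\rho$ depend only on $x_1$, and take the seeds $(s\pm1)e_1$ with $|s|<1$. The squared distance to the nearer seed is $(|x_1-s|-1)^2+x_2^2+\dots+x_N^2$. Hence

$$\frac{d^2F}{ds^2}=2\int_{-2}^2\rho(x_1)\,dx_1-4\rho(s).$$

So $\omega$ cannot be replaced in (2) by a modulus of smaller order, and a jump of $\rho$ destroys $C^2$ smoothness.

EXAMPLE 2. *The energy need not be $C^3$.* Let $\Omega=[-2,2]\times[-3,3]$ and $\rho\equiv1$. Take the seeds $(\pm a,0)$ and $(0,\pm1)$ with $a$ near $1$, and put $b=1-a^2$. The squared distance to the nearest seed is

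$$|x|^2+1-2|x_2|-\big(b+2a|x_1|-2|x_2|\big)_+ .$$

Integrating in $x_2$ and then in $x_1$ gives

$$F=\text{const}-\frac{(b+4a)^3-(b_+)^3}{6a}.$$

The third derivative jumps at $a=1$, where the seeds are co-circular. Taking the product with a cube gives an example in every dimension $N\ge2$. Kinks of this kind appear in the plots of Liu et al. [2008].

## 4. NUMERICAL OPTIMIZATION

Continuity of the Hessian gives only superlinear convergence of Newton's method. The usual quadratic rate follows from (2).

COROLLARY 1. *Assume the hypotheses of Theorem 1 or Theorem 3, and let $\rho$ be Lipschitz. Suppose that $\mathbf X_0$ is a critical point of $F$ with invertible Hessian. Then Newton's method in local coordinates converges quadratically to $\mathbf X_0$ from every sufficiently close starting point.*

PROOF: Put $\mathbf X_0$ at $s=0$, and let $L$ be a Lipschitz constant of $\mathbf H=D^2F$. The Newton iterate of $s$ is

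$$s^+=\mathbf H(s)^{-1}\int_0^1\big(\mathbf H(s)-\mathbf H(rs)\big)s\,dr.$$

Hence $|s^+|\le\frac L2\|\mathbf H(s)^{-1}\|\,|s|^2$, and $\mathbf H(s)^{-1}$ is bounded near $0$. □

## 5. CONCLUSION AND DISCUSSION

Conjugate points, cut loci and changes in the combinatorial structure of the diagram all leave the Hessian as continuous as the density, up to the Lipschitz class. Example 2 shows that smoothness stops there.

The metric is assumed to be $C^\infty$, so geodesic distance on polyhedral meshes is not covered. The constants come from compactness and are not explicit. In Theorem 2 they depend on derivatives of the deformation, so that theorem gives no uniform bound for independent motions of nearby seeds. We leave open the least regularity of the metric and of the deformation for which (2) holds.

## A. A LOCAL ESTIMATE FOR MINIMA OF SMOOTH FUNCTIONS

Given finitely many functions, we call an index *active* at a point if its function attains the minimum there.

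**Size of facets and ridges** – The first lemma bounds the weighted size of the sets where several indices are active.

LEMMA 1. *Let $V_k$ be finitely many smooth functions on a bounded convex open set $B\subset\mathbb R^\ell$, with $|\nabla V_k|\le A$ and $D^2V_k\le A\,\mathrm{Id}$. Let $1\le q\le\ell$. For a set $I$ of $q+1$ indices, let $\Delta_I$ be the $q$-volume of the simplex with vertices $\nabla V_k$, $k\in I$. Let $\Sigma_I$ be the set where $\Delta_I>0$ and the active set is exactly $I$. Then*

$$\sum_{|I|=q+1}\int_{\Sigma_I}\Delta_I\,d\mathcal H^{\ell-q}\le C(A,B).$$

PROOF: Put $v_k=\frac{A+1}2|z|^2-V_k$, so that $D^2v_k\ge\mathrm{Id}$. For $z\in\Sigma_I$ and $\lambda$ in the open standard $q$-simplex, let

$$T(z,\lambda)=\sum_{k\in I}\lambda_k\nabla v_k(z).$$

This is a subgradient at $z$ of the strictly convex function $\max_kv_k$. So its value determines $z$, hence $I$, hence $\lambda$. Thus $T$ is injective on the union over all $I$. Its image lies in a ball that depends only on $A$ and $B$.

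The set $\Sigma_I$ is a submanifold of codimension $q$. The $\lambda$-derivatives of $T$ are normal to it and span a parallelepiped of volume $q!\,\Delta_I$. The derivative of $T$ along $\Sigma_I$, projected to the tangent space, is the restriction of the form $\sum\lambda_kD^2v_k\ge\mathrm{Id}$. So the Jacobian of $T$ is at least $q!\,\Delta_I$. The standard simplex has volume $1/q!$, and the area formula gives the claim. □

**Cancellation at a ridge** – For a smooth real function $\Phi(w)$ on a Euclidean space, with gradient $\Phi_w$, define

$$\bar\Phi(a,b)=\int_0^1\Phi_w\big((1-r)a+rb\big)\,dr,\qquad E(a,b;c)=\Phi(c)-\Phi(a)-\bar\Phi(a,b)\cdot(c-a).$$

Since $\bar\Phi(a,b)\cdot(b-a)=\Phi(b)-\Phi(a)$, the function $E$ is symmetric in $a,b$. It vanishes when $c=a$ or $c=b$. Therefore

$$R(a,b,c)=\sum_{\text{cyclic}}\big(\Phi(a)-\Phi(b)\big)^2E(a,b;c)$$

is symmetric in $a,b,c$ and vanishes when two of them coincide.

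LEMMA 2. *If $a,b,c$ are unit vectors and $\Delta$ is the area of the triangle $abc$, then $|R(a,b,c)|\le C\Delta^2$. The constant depends only on the dimension and on a bound for the $C^7$ norm of $\Phi$ on the unit ball.*

PROOF: We may assume that the points are distinct. They lie on a circle with center $o$ and radius $r\le1$, whose disc lies in the unit ball. For $\xi$ in the parallel unit disc, write

$$\Phi(o+r\xi)=\Phi(o)+r\,\Phi_w(o)\cdot\xi+r^2\Psi(\xi).$$

Then $\Psi$ is bounded in $C^7$ independently of the circle. The expression $E$ is linear in $\Phi$ and vanishes for affine $\Phi$, so it carries a factor $r^2$. Each difference $\Phi(a)-\Phi(b)$ carries a factor $r$. In terms of the angles of three points on the circle, it follows that

$$R=r^4\tilde R(\alpha_1,\alpha_2,\alpha_3),\qquad\|\tilde R\|_{C^6(\mathbb R^3)}\le C.$$

A smooth function that vanishes on the plane $\alpha_i=\alpha_j$ is smoothly divisible by $\alpha_i-\alpha_j$. By the fundamental theorem of calculus, the division costs one derivative in the bounds.

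Put $\Pi=\prod_{i<j}(\alpha_i-\alpha_j)$. Three divisions show that $\tilde R/\Pi$ is smooth and bounded in $C^3$. This quotient is antisymmetric, so it again vanishes on the three planes. Three more divisions give $|\tilde R|\le C\Pi^2$.

Choose the angles of $a,b,c$ in an interval of length $4\pi/3$. Then

$$\Delta=2r^2\prod_{i<j}\sin\frac{|\alpha_i-\alpha_j|}2\ge C^{-1}r^2|\Pi|,$$

and the lemma follows. □

**The local estimate** – Let $\Lambda\subset\mathbb R^m$ and $B'\subset\mathbb R^N$ be open balls, and let $B=B'\times(-h,h)$. Points of $B$ are written $z=(z',y)$, and $\nabla=(\nabla',\partial_y)$ is the coordinate gradient. We are given:

— inner product norms $|\cdot|_z$ on $\mathbb R^{N+1}$ with $A^{-1}|w|\le|w|_z\le A|w|$;

— a smooth map $\Phi:\Lambda\times B\times\mathbb R^{N+1}\to\mathbb R^m$, bounded together with each of its derivatives;

— a smooth function $G$ on $\mathbb R^{N+1}\times\mathbb R$;

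— a nonempty family $\mathcal U$ of smooth functions $U(s,z)$ on $\Lambda\times B$, with $\|U\|_{C^3}\le A$ and

$$|\nabla U|_z=1,\qquad\partial_sU=\Phi(s,z,\nabla U).\tag{3}$$

The region of integration $O$ is either $B$ or $B\cap\{y\le\beta(z')\}$. In the second case we assume, on a neighborhood of $\overline{B'}$, that $\beta=\beta_1-\beta_2$ with $\beta_i$ concave and $A$-Lipschitz, that $|\beta|<h/2$, and that $\nabla\beta$ lies a.e. in a compact convex set $\mathcal B$. We then also assume that, for some $\kappa>0$,

$$|\nabla'\psi+(\partial_y\psi)\,b|\ge\kappa|\nabla\psi|\quad\text{on }\Lambda\times B,\quad\text{for all }b\in\mathcal B\text{ and all }\psi=U-\tilde U,\ \ U,\tilde U\in\mathcal U.\tag{4}$$

PROPOSITION 1. *Let $u=\inf_{U\in\mathcal U}U$. Let $\varrho$ be Lipschitz with compact support in $B$, and put $f(s)=\int_OG(z,u(s,z))\varrho(z)\,dz$. Then the distributional derivatives of $f$ satisfy*

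$$\|D^2f\|_{L^\infty}\le C\|\varrho\|_\infty,\qquad\|D^3f\|_{L^\infty}\le C\big(\|\varrho\|_\infty+\operatorname{Lip}\varrho\big).\tag{5}$$

*The constant depends only on $A,B,\Phi,G,\kappa$ and the dimensions.*

PROOF: *Step 1: reductions.* By polarization it suffices to prove (5) uniformly on line segments in $\Lambda$. So let $m=1$, and write a dot for $\partial_s$.

The bounds (5) pass to uniform limits of $f$. We may therefore take $\varrho$ smooth. Since $\mathcal U$ is totally bounded in the uniform norm, we may also take it finite, say $\mathcal U=\{U_k\}$. No constant below depends on its cardinality.

Put $\psi_{jk}=U_j-U_k$ and $w_k=\nabla U_k$. Adding small constants to the $U_k$ preserves (3) and (4). By Sard's theorem we may thus assume that $0$ is a regular value of $(\psi_{jk})_{j\in I\setminus\{k\}}$ on $\Lambda\times B$, for every index set $I$ and every $k\in I$. In particular, near a point with active set $I$, these differences are part of a coordinate system.

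Let $\Delta_{jk}=|w_j-w_k|$, and let $\Delta_{jkl}$ be the area of the triangle $w_jw_kw_l$. By (3),

$$|\dot\psi_{jk}|\le C\Delta_{jk}.\tag{6}$$

Hence $\Delta_{jk}>0$ on $\{\psi_{jk}=0\}$. Three distinct points of an ellipsoid are not collinear, so $\Delta_{jkl}>0$ wherever $U_j=U_k=U_l$.

*Step 2: cells, facets and ridges.* Let $H$ be the Heaviside function, with $H(0)=0$, and let $\delta=H'$. For distinct indices define measures on $\Lambda\times B$ by

$$\sigma_k=\prod_{i\ne k}H(\psi_{ik}),\qquad\sigma_{jk}=\delta(\psi_{jk})\prod_{i\ne j,k}H(\psi_{ik}),\qquad\sigma_{jkl}=\delta(\psi_{jk})\,\delta(\psi_{lk})\prod_{i\ne j,k,l}H(\psi_{ik}).$$

Each vanishes near a point where one of its indices is inactive. Elsewhere it is a tensor product in the coordinates of Step 1, so it is well defined. Each is symmetric in its indices, since changing the base index $k$ is a unimodular change of the differences.

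For a smooth vector field $Z$ on $\Lambda\times B$, the chain rule in these coordinates gives

$$Z\sigma_k=\sum_{j\ne k}(Z\psi_{jk})\sigma_{jk},\qquad\text{and}\qquad Z\sigma_{jk}=\sum_{l\ne j,k}(Z\psi_{lk})\sigma_{jkl}\quad\text{if }Z\psi_{jk}\equiv0.\tag{7}$$

Let $\nu_0$ be Lebesgue measure on $\Lambda\times B$, and put

$$\nu_1=\sum_{j<k}\Delta_{jk}^2\,\sigma_{jk},\qquad\nu_2=\sum_{j<k<l}\Delta_{jkl}^2\,\sigma_{jkl}.$$

By the coarea formula in $z$, we have $\sigma_{jk}=ds\,d\mathcal H^N/\Delta_{jk}$ and $\sigma_{jkl}=ds\,d\mathcal H^{N-1}/(2\Delta_{jkl})$, restricted to the sets where exactly these indices are active. Applying Lemma 1 for each $s$, we obtain for every test function $\varphi(s)$

$$\int|\varphi|\,d(\nu_0+\nu_1+\nu_2)\le C\|\varphi\|_{L^1}.\tag{8}$$

*Step 3: the second derivative.* Since $u$ is Lipschitz, $\partial_s[G(z,u)]=\sum_kG_u(z,U_k)\dot U_k\,\sigma_k$. Differentiate again using (7), and combine the two terms belonging to each facet. This gives

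$$\mu:=\partial_s^2[G(z,u)]=\sum_kP_k\sigma_k-\sum_{j<k}Q_{jk}\sigma_{jk},$$

where $P_k=\partial_s^2[G(z,U_k)]$ and $Q_{jk}=G_u(z,U_k)\,\dot\psi_{jk}^2$. By (6), $|\mu|\le C(\nu_0+\nu_1)$.

*Step 4: the third derivative.* We suppress the arguments $(s,z)$ of $\Phi$ and use the notation of Lemma 2. Define

$$\Xi_k=-\Phi_w(w_k),\qquad\Xi_{jk}=-\bar\Phi(w_j,w_k),$$

$$Z_k=\partial_s+\Xi_k\cdot\nabla,\qquad Z_{jk}=\partial_s+\Xi_{jk}\cdot\nabla.$$

The functions $P_k,\Xi_k,\Xi_{jk}$ are bounded in $C^1$. The second equation in (3) gives

$$|Z_k\psi_{jk}|\le C\Delta_{jk}^2,\qquad Z_{jk}\psi_{jk}\equiv0,\qquad Z_{jk}\psi_{lk}=E(w_j,w_k;w_l).\tag{9}$$

Differentiating the middle identity in $s$ gives $Z_{jk}\dot\psi_{jk}=-\dot\Xi_{jk}\cdot\nabla\psi_{jk}$. Together with (6), this shows that

$$|Q_{jk}|+|Z_{jk}Q_{jk}|\le C\Delta_{jk}^2.\tag{10}$$

Put

$$\mathbf J=\sum_k\Xi_kP_k\sigma_k-\sum_{j<k}\Xi_{jk}Q_{jk}\sigma_{jk},$$

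so that $|\mathbf J|\le C(\nu_0+\nu_1)$. By (7) and (9), with the divergence taken in $z$,

$$\begin{aligned}\partial_s\mu+\operatorname{div}\mathbf J={}&\sum_k\big(Z_kP_k+P_k\operatorname{div}\Xi_k\big)\sigma_k+\sum_k\sum_{j\ne k}P_k\,(Z_k\psi_{jk})\,\sigma_{jk}\\&-\sum_{j<k}\big(Z_{jk}Q_{jk}+Q_{jk}\operatorname{div}\Xi_{jk}\big)\sigma_{jk}-\sum_{j<k<l}G_u(z,u)\,R(w_j,w_k,w_l)\,\sigma_{jkl}.\end{aligned}$$

In the last sum we have collected the three facets that meet at each ridge, using $\dot\psi_{jk}=\Phi(w_j)-\Phi(w_k)$.

The first sum is bounded by $C\nu_0$. The second and third are bounded by $C\nu_1$, by (9) and (10).

For the fourth sum, fix $(s,z)$ and change $w$ linearly so that $|\cdot|_z$ becomes the standard norm. This preserves $R$ and changes areas by bounded factors. The vectors $w_j,w_k,w_l$ become unit vectors, by the first equation in (3). Lemma 2 then bounds the fourth sum by $C\nu_2$. Thus

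$$|\partial_s\mu+\operatorname{div}\mathbf J|\le C(\nu_0+\nu_1+\nu_2).$$

Suppose that $O=B$. Testing $\mu$ and $\partial_s\mu$ against $\varphi(s)\varrho(z)$ and using (8), we get

$$\begin{aligned}|\langle f'',\varphi\rangle|&\le C\|\varrho\|_\infty\|\varphi\|_{L^1},\\|\langle f''',\varphi\rangle|&\le C\|\varrho\|_\infty\|\varphi\|_{L^1}+C\int|\varphi|\,|\nabla\varrho|\,d(\nu_0+\nu_1).\end{aligned}\tag{11}$$

One more use of (8) proves (5) in this case.

*Step 5: the boundary.* Now let $O=B\cap\{y\le\beta\}$. Mollifying $\beta_1$ and $\beta_2$ preserves the hypotheses, because $\mathcal B$ is convex. So we may take them smooth.

Let $\zeta$ be a smooth function that decreases from $1$ to $0$ across $[-\varepsilon,\varepsilon]$, where $\varepsilon<h/2$. Apply (11) to the density $\varrho\,\zeta(y-\beta(z'))$. We may let $\varepsilon\to0$ and obtain (5), provided that

$$\int|\varphi(s)|\,|\zeta'(y-\beta)|\,d(\nu_0+\nu_1)\le C\|\varphi\|_{L^1}\tag{12}$$

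uniformly in $\varepsilon$. For $\nu_0$ this follows from $\int|\zeta'|=1$.

For $\nu_1$, use the coordinates $(z',r)$ with $r=y-\beta(z')$. This change has Jacobian $1$. For fixed $s$ and $|r|\le\varepsilon$, define on $B'$

$$V_k(z')=U_k\big(s,z',\beta(z')+r\big)+A\big(\beta_1+\beta_2\big)(z').$$

These functions have bounded gradients. Up to bounded terms, their Hessians are

$$(A+\partial_yU_k)D^2\beta_1+(A-\partial_yU_k)D^2\beta_2\le0.$$

So Lemma 1 applies to them, with a constant independent of $s$, $r$ and the mollification.

Put $\Delta'_{jk}=|\nabla'(V_j-V_k)|$. By (4), $\Delta'_{jk}\ge\kappa\Delta_{jk}$. The coarea formula in $z'$ gives $\sigma_{jk}=ds\,dr\,d\mathcal H^{N-1}/\Delta'_{jk}$ on the set where exactly $j$ and $k$ are active. On that set, therefore,

$$\Delta_{jk}^2\,\sigma_{jk}\le\kappa^{-2}\Delta'_{jk}\,ds\,dr\,d\mathcal H^{N-1}.$$

Sum over $j<k$ and apply Lemma 1 with $\ell=N$ and $q=1$ for each $(s,r)$. This proves (12) and the proposition. □

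## B. PROOFS OF THEOREMS 1–3

**Adding a dimension** – Give $M\times\mathbb R$ the product metric, with distance $\hat d$ and points $z=(x,t)$. We call the $t$-direction vertical and identify $M$ with $M\times\{0\}$.

Let $\phi_s$ be a smooth family of diffeomorphisms of $M$, defined for $s$ near $0\in\mathbb R^m$, with $\phi_0=\mathrm{id}$. For $p\in M$ and compact $S\subset M$, put

$$d_p(s,z)=\hat d(\phi_s(p),z)=\sqrt{d(\phi_s(p),x)^2+t^2},\qquad u=\min_{p\in S}d_p.$$

Fix $\theta\in C_c^\infty(1,2)$ with integral $1$, and let $G(z,u)=u^2-t^2$. Then

$$F(\phi_s(S))=\int_{\Omega\times\mathbb R}G\big(z,u(s,z)\big)\,\rho(x)\,\theta(t)\,\mathrm{dvol}(x)\,dt.\tag{13}$$

For Remark 1, take $G=W(u^2-t^2)$ instead.

Let $t>0$, and let $w$ be a vector at $z$ with positive vertical component. The unit-speed geodesic that reaches $z$ in the direction $w$ crosses $\{t=0\}$ exactly once. Write the crossing point as $\phi_s(p)$, and let $w_0$ be the velocity there. Define

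$$\Phi(s,z,w)=-\langle w_0,\partial_s\phi_s(p)\rangle\in\mathbb R^m.$$

This map is smooth and does not depend on $S$.

Call a smooth function $U(s,z)$ a *wave* if its $z$-gradient is a unit vector with positive vertical component and $\partial_sU=\Phi(s,z,\nabla U)$. By the first variation formula, $d_p$ is a wave near any $(s,z)$ at which $t>0$ and $x$ is not a cut point of $\phi_s(p)$.

**Smooth supports** – At a cut point, $d_p$ can still be touched from above by a wave.

LEMMA 3. *Let $K,K'\subset M$ be compact. There are $r_0,A>0$ with the following property. For $|s_0|\le r_0$, $p_0\in K$ and $z_0\in K'\times[\frac34,3]$, there is a wave $U$ on the $r_0$-neighborhood of $(s_0,z_0)$ such that*

$$U\ge d_{p_0},\qquad U(s_0,z_0)=d_{p_0}(s_0,z_0),\qquad\|U\|_{C^3}\le A,\qquad\partial_tU\ge A^{-1}.$$

*Moreover, $\nabla U(s_0,z_0)$ is the final unit velocity of a minimizing geodesic from $\phi_{s_0}(p_0)$ to $z_0$.*

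PROOF: Choose such a geodesic, and let $q_0$ be its point on the level $t=\frac12$. For $p\in M$ near $p_0$ and $q\in M\times\{\frac12\}$ near $q_0$, define

$$L(s,z;p,q)=\hat d(\phi_sp,q)+\hat d(q,z)-\hat d(\phi_{s_0}p,q_0)+\hat d(\phi_{s_0}p_0,q_0)-d(p,p_0)^2.$$

Since $q_0$ is an interior point of a minimizing geodesic, $L$ is smooth near the base point $(s_0,z_0;p_0,q_0)$. We examine its derivatives at that point.

First, $L(s_0,z_0;p,q_0)=\text{const}-d(p,p_0)^2$. So $L_p=0$ and $L_{pp}<0$.

Second, the triangle inequality gives

$$L(s,z;p_0,q)=\hat d(\phi_sp_0,q)+\hat d(q,z)\ge d_{p_0}(s,z),\tag{14}$$

with equality at the base point. So $L_q=0$ and $L_{qq}\ge0$.

Third, $L_{pq}$ is invertible. Indeed, if $q=(\exp_av,\frac12)$, the gradient of $\hat d(a,q)$ with respect to $a\in M$ is $-v/\sqrt{|v|^2+1/4}$. This is a local diffeomorphism as a function of $v$, and hence of $q$.

It follows that the Schur complement $L_{qq}-L_{qp}L_{pp}^{-1}L_{pq}$ is positive definite. So the Hessian of $L$ in $(p,q)$ is invertible. The implicit function theorem gives a smooth critical point $(p(s,z),q(s,z))$ near $(p_0,q_0)$. Let $U(s,z)$ be the critical value.

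Near the base point, $L$ is concave in $p$ in normal coordinates at $p_0$. Its critical point in $p$ is therefore a maximum on a coordinate ball. With (14) this gives

$$U(s,z)\ge L\big(s,z;p_0,q(s,z)\big)\ge d_{p_0}(s,z),$$

with equality at $(s_0,z_0)$.

The first derivatives of $U$ are those of $L$ with $p$ and $q$ held fixed. Thus $\nabla U$ is the final unit velocity of the geodesic from $q$ to $z$, and $\partial_sU=\partial_s\hat d(\phi_sp,q)$.

The equation $L_q=0$ says that the unit velocities of the two legs $\phi_sp\to q$ and $q\to z$ have the same horizontal component at $q$. Both vertical components are positive, so the velocities agree. The two legs therefore form one geodesic, which crosses $\{t=0\}$ at $\phi_sp$. The first variation formula now gives $\partial_sU=\Phi(s,z,\nabla U)$. Hence $U$ is a wave.

Finally, for $s_0$ in a small closed ball, the admissible data $(s_0,z_0,p_0,q_0)$ form a compact set, because limits of minimizing geodesics are minimizing. The function $L$ is jointly smooth in its variables and these data. So the neighborhoods and bounds above can be chosen uniformly. □

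**Convex sets** – The next lemma supplies the boundary conditions for Theorems 1 and 2.

LEMMA 4. *A convex set $\Omega$ is a domain. Let $x\in\partial\Omega$, let $\eta$ be a normal at $x$ in the chart constructed below, and let $v$ be an arrival vector at $x$ from $p\in\Omega$. Then $\langle\eta,v\rangle>0$ if $p\in\operatorname{int}\Omega$, and $\langle\eta,v\rangle\ge0$ if $x$ is not a cut point of $p$.*

PROOF: First let $p$ be an interior point. Choose $\lambda\in(0,1)$ with $\exp_x(-\lambda v)\in\operatorname{int}\Omega$. For $(\tilde x,\tilde v)$ near $(x,v)$ in $TM$, consider the geodesic

$$r\mapsto\exp_{\tilde x}(-r\tilde v),\qquad0\le r\le\lambda.$$

It ends in $\Omega$ and stops before its cut point, so it is the only minimizing geodesic between its ends. Hence it lies in $\Omega$ whenever $\tilde x\in\Omega$.

Fix one such pair $p,v$ and take a chart in which $v=e_N$. By the previous paragraph there is a truncated open cone $\mathcal C$ around $-e_N$ with $\tilde x+\mathcal C\subset\Omega$ for all $\tilde x\in\Omega$ near $x$. Points of $x-\mathcal C$ near $x$ lie outside $\Omega$, since $x$ is not an interior point. So near $x$ we have $\Omega=\{x_N\le\beta(x')\}$ with $\beta$ Lipschitz.

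The geodesic midpoint of two nearby graph points $a,b$ lies in $\Omega$ and equals $\frac{a+b}2+O(|a-b|^2)$. Hence

$$\tfrac12\big(\beta(a')+\beta(b')\big)\le\beta\big(\tfrac{a'+b'}2\big)+C|a'-b'|^2.$$

After replacing the coordinate $x_N$ by $x_N-4C|x'|^2$, the function $\beta$ is concave. In this chart $\Omega$ is locally convex in the ordinary sense, and the normals at $x$ are outer normals.

Consequently, every geodesic in $\Omega$ that reaches $x$ with velocity $\tilde v$ has $\langle\eta,\tilde v\rangle\ge0$. If $x$ is not a cut point of $p$, the minimizing geodesic is unique, so this applies to $v$. If $p$ is any interior point, it applies to all $\tilde v$ near $v$, which gives the strict inequality. □

**Proof of Theorems 2 and 3** – In Theorem 2 we first work near one parameter value $s_*$. Replace $\phi_s$ by $\phi_{s_*+s}\circ\phi_{s_*}^{-1}$, and replace $K$ and $S$ by their images under $\phi_{s_*}$. Then $\phi_0=\mathrm{id}$ and $K\subset\operatorname{int}\Omega$.

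In Theorem 3, let $S=K$ be the set of seeds. Choose disjoint charts around the seeds, and in them cutoff functions $\theta_i$ equal to $1$ near $\mathbf x_i$. For small $s=(s_i)\in\mathbb R^{nN}$, let $\phi_s(x)=x+\theta_i(x)s_i$ in the $i$-th chart and $\phi_s(x)=x$ elsewhere. Then $F(\phi_s(S))$ is the CVT energy in local coordinates.

In both cases we must prove (2) for $f(s)=F(\phi_s(S))$.

*Step 1: local representation.* Fix $z_*=(x_*,t_*)\in\Omega\times[1,2]$. Take a small ball $\Lambda$ around $s=0$ and a small coordinate box $B$ around $z_*$. If $x_*$ is an interior point, take $B\subset\Omega\times\mathbb R$. Otherwise use the boundary chart, with $z'=(t,x')$ and $y=x_N$, and take $B'$ so small that $|\beta|<h/2$ near its closure.

For each $(s_0,z_0)\in\Lambda\times B$, choose $p_0\in S$ with $d_{p_0}(s_0,z_0)=u(s_0,z_0)$. Take the wave given by Lemma 3, with $K'$ a compact neighborhood of $\Omega$. In Theorem 3 we make one exception: if $x_*$ is not a cut point of the seed $p_0$, we take $d_{p_0}$ itself.

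These waves form a family $\mathcal U$ with $u=\inf\mathcal U$ on $\Lambda\times B$. Their $C^3$ bound does not grow as $\Lambda\times B$ shrinks, and in Theorem 2 it does not depend on $S$.

Their gradients stay in a fixed compact set of vectors with positive vertical component. Multiply $\Phi$ by a cutoff in $w$ equal to $1$ on that set, and extend it by zero. Then $\Phi$ is as in Appendix A, and (3) holds.

*Step 2: transversality.* Let $x_*\in\partial\Omega$. We claim that (4) holds for some $\kappa>0$ on a sufficiently small $\Lambda\times B$. Here $\mathcal B$ is the closed convex hull of the values of $\nabla\beta$ near $\overline{B'}$. In Theorem 2 we claim this uniformly in $S$.

Suppose not. Shrink the neighborhoods to $(0,z_*)$ and let $\kappa\to0$, allowing $S$ to vary in Theorem 2. We obtain waves $U_i,\tilde U_i$ whose gradients $w_i\ne\tilde w_i$ at a common point violate (4). After passing to a subsequence,

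$$w_i\to w,\qquad\tilde w_i\to\tilde w,\qquad\frac{w_i-\tilde w_i}{|w_i-\tilde w_i|}\to e.$$

The violation of (4) forces $e$ to be a nonzero multiple of a normal $\eta$ at $x_*$, regarded as horizontal. Since $w_i$ and $\tilde w_i$ have the same Riemannian length, $\langle w_i-\tilde w_i,w_i+\tilde w_i\rangle=0$. Therefore

$$\langle\eta,w+\tilde w\rangle=0.\tag{15}$$

By the $C^2$ bound, $w_i$ differs by $o(1)$ from the gradient of $U_i$ at its contact point. That gradient is the final velocity of a minimizing geodesic. Hence

$$w=\frac{(v,t_*)}{\sqrt{|v|^2+t_*^2}},\qquad\tilde w=\frac{(\tilde v,t_*)}{\sqrt{|\tilde v|^2+t_*^2}},$$

where $v$ and $\tilde v$ are arrival vectors at $x_*$ from limits of the generators of $U_i$ and $\tilde U_i$.

In Theorem 2 these limits lie in $K\subset\operatorname{int}\Omega$. Lemma 4 gives $\langle\eta,w\rangle>0$ and $\langle\eta,\tilde w\rangle>0$, which contradicts (15).

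In Theorem 3 the two generators are constant along a subsequence, and both are seeds nearest to $x_*$. So $|v|=|\tilde v|$. There are two cases.

— If $v\ne\tilde v$, then $e$ is a multiple of $v-\tilde v$. This contradicts Definition 2(i).

— If $v=\tilde v$, the two seeds coincide. Since $U_i\ne\tilde U_i$, the exception in Step 1 did not apply, so $x_*$ is a cut point of that seed. But (15) gives $\langle\eta,v\rangle=0$, which contradicts Definition 2(ii).

This proves the claim.

*Step 3: Lipschitz densities.* Extend a Lipschitz $\rho$ to $M$ without increasing its supremum norm or its Lipschitz constant. Cover $\Omega\times[1,2]$ by finitely many of the boxes above, and insert a smooth partition of unity into (13). Apply Proposition 1 in each box, absorbing $\theta$ and the volume element into $\varrho$. On a ball around $s=0$ we obtain

$$\|D^2f\|_{L^\infty}\le C\|\rho\|_\infty,\qquad\|D^3f\|_{L^\infty}\le C\big(\|\rho\|_\infty+\operatorname{Lip}\rho\big).\tag{16}$$

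In particular $f$ is $C^{2,1}$. The ball and the constant do not depend on $\rho$, and in Theorem 2 they do not depend on $S$. In that theorem finitely many such balls cover $\Lambda_0$, so (16) holds on a neighborhood of $\Lambda_0$.

*Step 4: continuous densities.* Write $f_\rho$ for $f$, which depends linearly on $\rho$. For $\varepsilon>0$ put

$$\rho_\varepsilon(x)=\min_{y\in\Omega}\Big(\rho(y)+\frac{\omega(\varepsilon)}\varepsilon\,d(x,y)\Big).$$

Concavity gives $\omega(r)\le\omega(\varepsilon)(1+r/\varepsilon)$. Hence, on $\Omega$,

$$\|\rho-\rho_\varepsilon\|_\infty\le\omega(\varepsilon),\qquad\|\rho_\varepsilon\|_\infty\le\|\rho\|_\infty,\qquad\operatorname{Lip}\rho_\varepsilon\le\omega(\varepsilon)/\varepsilon.$$

As $\varepsilon\to0$, the functions $f_{\rho_\varepsilon}$ converge uniformly to $f_\rho$. By the first bound in (16), their Hessians are uniformly Cauchy. So $f_\rho$ is $C^2$, and that bound holds for every continuous density.

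Finally, split $\rho=(\rho-\rho_\varepsilon)+\rho_\varepsilon$ with $\varepsilon=|s-s'|$. By (16),

$$\|D^2f_\rho(s)-D^2f_\rho(s')\|\le2C\omega(\varepsilon)+C\Big(\|\rho\|_\infty+\frac{\omega(\varepsilon)}\varepsilon\Big)\varepsilon.$$

This is (2), and Theorems 2 and 3 are proved. ■

**Proof of Theorem 1** – By Lemma 4, $\Omega$ is a domain. Every arrival vector $v$ from a seed at a point $x\in\partial\Omega$ satisfies $\langle\eta,v\rangle\ge0$ for each normal $\eta$. If $x$ is a cut point of that seed, then the seed is interior by hypothesis, so the inequality is strict. This gives Definition 2(ii).

Suppose that two arrival vectors from nearest seeds satisfy $v-v'=\lambda\eta$ with $\lambda\ne0$. Since $|v|=|v'|$, we have $\langle\eta,v+v'\rangle=0$. Both terms are nonnegative, so both vanish. Then $\lambda|\eta|^2=\langle\eta,v-v'\rangle=0$, a contradiction. This gives Definition 2(i).

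Thus $\mathbf X_0$ is transversal to $\partial\Omega$, and Theorem 3 applies. ■
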